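# A Short Proof of the MoreBoost.AR Guarantee for Model Reuse

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Ding and Zhou (2020) on labeling $N$ instances with a pool of pre-trained models whose reusability indicators are noisy. It states that, under a weak learning condition with parameter $\gamma$, their algorithm MoreBoost.AR reaches error $\bar\epsilon+2\sigma_0$ with probability $1-\delta$ after $O(N^2\ln N/\gamma^4)$ rounds. Here $\bar\epsilon$ bounds the error of a reusable model, and $\sigma_0,\delta$ are input parameters. We give a short counting proof that uses no regret bound, concentration inequality or bandit analysis. For the same algorithm and step size it gives more: the error is at most $\bar\epsilon$ at every instance, for every realization of the indicator noise, after $64N^2\ln N/\gamma^2$ rounds.

## 1. Introduction

In model reuse, a learner solves a new task with models that others have trained, without seeing their data. The learnware paradigm (Zhou, 2016) supports this by attaching a specification to each model. Ding and Zhou (2020) take the specification to be a *reusability indicator*, which marks the instances on which the model can be trusted. Their algorithm MoreBoost handles exact indicators. Its extension MoreBoost.AR handles noisy ones, by asking the model providers for true indicator values.

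Their main result, Theorem 5 of that paper, is the error guarantee for MoreBoost.AR. Its proof has three layers. First, a separate theorem with three lemmas controls each call of the querying routine, through Hoeffding's inequality and best arm identification. Next, the regret bound of Hedge and the Cauchy–Schwarz inequality show that each instance receives enough votes. Finally, the votes cast by mistake are charged to the noise that remains.

We replace these layers by two observations.

1. Each round corrects a new value of every indicator. So no noise is left after $N$ rounds, long before the horizon of the theorem.
2. An instance's loss in a round is at most its weight. So no instance can get far ahead of another in cumulative loss, because its weight would then be tiny. As the total loss grows linearly, every instance is covered many times.

Section 2 fixes the setting, and Section 3 treats exact indicators for completeness. Section 4 states the main theorem and examines its hypotheses. All proofs are in Appendix A. The whole proof of the main theorem is Appendix A.2, which uses no other result.

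We write $[K]=\{1,\dots,K\}$, $\langle D,h\rangle=\sum_x D(x)h(x)$ and $D(R)=\sum_{x\in R}D(x)$. The indicator of an event is $\mathbb I[\cdot]$.

## 2. The Model Reuse Protocol

The learner has a set $\mathcal U$ of $N\ge2$ unlabeled instances and $K$ models. Model $k$ predicts the label $f_k(x)$, and the true label is $f^*(x)$. Each model has a true indicator $h_k^*:\mathcal U\to\{0,1\}$, and we say that it *covers* $x$ if $h_k^*(x)=1$.

The learner receives a copy $h_k$ of $h_k^*$ in which each value has been flipped with probability at most a known $\bar\sigma_k$. A query reveals one value $h_k^*(x)$.

**Assumption 1.** *If model $k$ covers $x$, then $p(f_k(x)\ne f^*(x))\le\epsilon_k$.*

Put $\bar\epsilon=\max_k\epsilon_k$. The error of a classifier $F$ is
$$\epsilon_F=\frac1N\sum_{x\in\mathcal U}p(F(x)\ne f^*(x)).$$

As in Ding and Zhou (2020), the uploaded models are fixed functions, and $p$ is computed with the indicator noise held fixed. Their $f^*$ is also a fixed function, and we allow it to be random, independently of the indicator noise. Proposition 4 covers the extension in which the predictions are random too.

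**Assumption 2 (Weak learning).** *There is $\gamma>0$ such that $\max_k\langle D,h_k^*\rangle>\gamma$ for every distribution $D$ on $\mathcal U$.*

Both algorithms below run for $T$ rounds with $\eta=\sqrt{(\ln N)/T}$, starting from the uniform distribution $D_1$. Round $t$ selects a model $k_t$, defines a loss $c_t:\mathcal U\to[0,1]$, and sets $D_{t+1}(x)\propto D_t(x)e^{-\eta c_t(x)}$. Thus
$$D_t(x)\propto e^{-\eta s_t(x)},\qquad\text{where } s_t(x)=\sum_{r<t}c_r(x). \tag{1}$$

## 3. Boosting with Exact Indicators

MoreBoost selects a $k_t$ maximizing $\langle D_t,h_k\rangle$, uses the loss $c_t=h_{k_t}$, and outputs
$$F_T(x)=\arg\max_l\sum_{t=1}^T h_{k_t}(x)\,\mathbb I[f_{k_t}(x)=l].$$

The following is Theorem 1 of Ding and Zhou (2020), with an explicit constant.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $h_k=h_k^*$ for all $k$. If $T\ge4\ln N/\gamma^2$, then MoreBoost has $\epsilon_{F_T}\le\bar\epsilon$.*

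## 4. Boosting with Rectified Indicators

### 4.1. The Algorithm and Its Guarantee

We restate Algorithms 3 and 4 of Ding and Zhou (2020). Given $\sigma_0>0$ and $\delta\in(0,1)$, put $\tilde\sigma=\sigma_0/T$ and $\Lambda=\ln(4K^2N^2T/\delta)$.

Let $R_k$ be the set of instances not yet queried for model $k$, initially $\mathcal U$. The operation Query$(k)$ removes from $R_k$ an instance $x$ of largest current weight and sets $h_k(x)=h_k^*(x)$. It has no effect if $R_k$ is empty. (The original maximizes $D_t(x)\mathbb I[x\in R_k]$ over $\mathcal U$, which is the same because all weights are positive.) The sets $R_k$ and the corrected indicators persist between rounds.

> **RecSpec$(D)$**
>
> *Stage 1.* For each $k\in[K]$, repeat Query$(k)$ until the following test is passed.
> - If $\bar\sigma_k\ge1/4$ or $\tilde\sigma\ge\max\{(18\bar\sigma_k\Lambda/N)^{1/3},\,72\bar\sigma_k/N\}$, the test is $\bar\sigma_kD(R_k)\le\tilde\sigma/8$.
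> - Otherwise the test is $D(R_k)\le\tilde\sigma/2$.
>
> *Stage 2.* Repeat the following steps until $\tilde\sigma/8+d_u-\rho_u>d_v+\rho_v$, and then return $u$.
> - Compute $d_k=\langle D,h_k\rangle$ and $\rho_k=\sqrt{|R_k|\Lambda/(2N^2)}$ for all $k$.
> - Choose $u$ maximizing $d_k-\rho_k$, and $v$ maximizing $d_k+\rho_k$ over $k\ne u$.
> - Perform Query$(u)$ and Query$(v)$.

As in the original pseudocode, a repeat loop executes its body before its test. If $K=1$, Stage 2 just returns the only model. Both loops terminate, since each pass either shrinks some $R_k$ or passes its test.

> **MoreBoost.AR**
>
> In round $t$, set $k_t=\text{RecSpec}(D_t)$ and use the loss $c_t(x)=D_t(x)h_{k_t}(x)$, with the indicator as corrected so far. With $h_{T,k}$ denoting the indicators at the end of round $T$, output
> $$F_T(x)=\arg\max_l\sum_{t=1}^TD_t(x)\,h_{T,k_t}(x)\,\mathbb I[f_{k_t}(x)=l]. \tag{2}$$

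**Theorem 2 (Main theorem).** *Suppose that Assumptions 1 and 2 hold and that $T\ge64N^2\ln N/\gamma^2$. Then, for every realization of the indicator noise, MoreBoost.AR satisfies*
$$p(F_T(x)\ne f^*(x))\le\bar\epsilon\qquad\text{for all }x\in\mathcal U.$$

Since $\gamma<1$, this implies Theorem 5 of Ding and Zhou (2020): if $T\ge64N^2\ln N/\gamma^4$, then $\epsilon_{F_T}\le\bar\epsilon+2\sigma_0$ with probability at least $1-\delta$. Their additional hypothesis $\sigma_0<\gamma T$ is not needed.

### 4.2. The Role of the Hypotheses

Nothing in this subsection is needed for Theorem 2.

Our proof uses the fact that RecSpec queries before it tests. One might suspect that this is an incidental feature of the pseudocode. Consider therefore the *test-first variant*, in which both stages evaluate their tests before querying. Unless the noise bounds are tiny, this variant also queries everything. When they are tiny, the original guarantee can fail for it. So any proof of that guarantee must use the compulsory queries.

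**Proposition 3.**

*(a) If $\sigma_0\le1$, $T\ge N$ and $\bar\sigma_k>N/T^3$, then Stage 1 of the first call empties $R_k$, both in MoreBoost.AR and in the test-first variant.*

*(b) For every $C>0$ there is an input satisfying Assumptions 1 and 2, with $T\ge CN^2\ln N/\gamma^4$ and $\sigma_0<\gamma T$, on which the test-first variant has $\epsilon_{F_T}>\bar\epsilon+2\sigma_0$ with probability greater than $\delta$.*

One could also extend the protocol by letting $p$ range over random predictions $f_k(x)$. The rounds never inspect a prediction, so only the final voting step of the proofs is affected. In this extension some restriction on the predictions is necessary, even for the original bound.

**Proposition 4.** *Let the predictions be random, independently of the indicator noise, and keep the other hypotheses of Theorem 1 or Theorem 2.*

*(a) For any joint distribution of the predictions, $\epsilon_{F_T}\le2\bar\epsilon$.*

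*(b) If the models err independently at each instance, $\bar\epsilon\le1/2$, and ties in the vote are broken uniformly at random, then $\epsilon_{F_T}\le\bar\epsilon$.*

*(c) With dependent predictions, MoreBoost.AR can have $\epsilon_{F_T}>\bar\epsilon+2\sigma_0$ for all large $T$, even with exact indicators.*

## 5. Related Work

The protocol, both algorithms and the view of model reuse as a covering problem are due to Ding and Zhou (2020). They build on the learnware paradigm (Zhou, 2016) and follow the kernel mean embedding specifications of Wu et al. (2020). Theirs is the only earlier proof of the MoreBoost.AR guarantee that we know. It draws on Hedge (Freund and Schapire, 1997) and on the confidence bound method of Kalyanakrishnan et al. (2012). Its factor $\gamma^{-4}$ arises because $\gamma$ is squared once by Cauchy–Schwarz and again by the regret bound. We neither use nor reprove their Theorem 4, which concerns the accuracy and query cost of a single call of RecSpec.

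Our proof of Theorem 1 is the standard potential argument for multiplicative weights and set cover (see Arora et al., 2012). The proof of Theorem 2 looks at the last round in which a weight is large, a device familiar from load balancing and bandit analyses. Proposition 4(a) is the classical factor-two bound for majority votes (see Seldin, 2025, Section 4.9). Part (b) applies the biased Erdős–Ko–Rado theorem (see Dinur and Friedgut, 2006). Part (c) embeds a standard three-voter example, found for instance in Bax (2021), in a run of MoreBoost.AR.

## 6. Conclusion

The guarantee for MoreBoost.AR follows from counting queries and comparing cumulative losses. This argument removes the failure probability and the term $2\sigma_0$, and improves $\gamma^{-4}$ to $\gamma^{-2}$. It also shows that every run of the prescribed length queries all $KN$ indicator values. A guarantee that saves queries would need a run of fewer than $N$ rounds or a different rectification rule.

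## Appendix A. Proofs

### A.1. Proof of Theorem 1

Let $W_t=\sum_xe^{-\eta s_t(x)}$. The hypothesis on $T$ gives $\eta\le\gamma/2<1$, so $1-e^{-\eta}\ge\eta/2$. Hence
$$W_{t+1}/W_t=1-(1-e^{-\eta})\langle D_t,h^*_{k_t}\rangle\le1-\gamma\eta/2<e^{-\eta^2},$$
and $W_{T+1}<Ne^{-\eta^2T}=1$. An instance covered by no selected model would contribute $1$ to $W_{T+1}$, so there is none. The winning label at any $x$ is therefore the prediction of a model covering $x$, and Assumption 1 applies. ∎

### A.2. Proof of Theorem 2

Applying Assumption 2 to point masses shows that every instance is covered by some model. A model covering the heaviest instance of $D$ has $\langle D,h_k^*\rangle\ge1/N$. We only use Assumption 2 with "$\ge$", so we may replace $\gamma$ by $\max\{\gamma,1/N\}$ and assume $1/N\le\gamma\le1$.

Put $M=\gamma T/N$. The hypothesis on $T$ says that $\eta\le\gamma/(8N)$. Together with $N\ge2$, these bounds give
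$$\frac{\ln N}{\eta}=\eta T\le\frac M8,\qquad \frac T{N^3}\le\frac M2,\qquad M\ge64N\ln N. \tag{3}$$

**The noise disappears.** Stage 1 of each call removes an element from every nonempty $R_k$. From round $N$ on, Stage 2 therefore has $h_k=h_k^*$ and $\rho_k=0$ for all $k$, and it returns a maximizer of $\langle D_t,h_k^*\rangle$. Thus
$$c_t(x)=D_t(x)h^*_{k_t}(x)\quad\text{and}\quad\sum_xc_t(x)\ge\gamma\qquad\text{for all }t\ge N. \tag{4}$$

**Every instance is covered.** By (4) and averaging, some instance $y$ has total loss at least $\gamma(T-N)/N\ge M-1$.

Since $c_t(y)\le D_t(y)$, the rounds with $D_t(y)<N^{-3}$ contribute at most $T/N^3\le M/2$ to this total. As $M-1>M/2$, there is a last round $\tau$ with $D_\tau(y)\ge N^{-3}$. That round contributes at most $1$ and the later ones at most $M/2$, so $s_\tau(y)\ge M/2-2$.

Now let $x$ be any instance. By (1),
$$e^{\eta(s_\tau(y)-s_\tau(x))}=\frac{D_\tau(x)}{D_\tau(y)}\le N^3.$$
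Taking logarithms and using (3),
$$s_\tau(x)\ \ge\ s_\tau(y)-\frac{3\ln N}{\eta}\ \ge\ \frac M2-2-\frac{3M}8\ \ge\ 8N\ln N-2\ >\ N.$$
Each round contributes at most $1$ to $s_\tau(x)$, so $c_t(x)>0$ for some $t>N$. By (4), model $k_t$ covers $x$.

**The vote is reliable.** The vote (2) uses the final indicators, which are exact. So only models covering $x$ have positive weight at $x$, and we have just shown that at least one does. Hence $F_T(x)=f_k(x)$ for some model $k$ covering $x$. This $k$ does not depend on the true labels, so Assumption 1 gives $p(F_T(x)\ne f^*(x))\le\epsilon_k\le\bar\epsilon$. ∎

### A.3. Proof of Proposition 3

(a) The inequality $\tilde\sigma\ge(18\bar\sigma_k\Lambda/N)^{1/3}$ would force $\bar\sigma_k\le N/T^3$, so it fails. Thus either $\bar\sigma_k\ge1/4$ or the second test is in force. In both cases, passing the test implies
$$|R_k|/N=D_1(R_k)\le\tilde\sigma/2<1/N.$$

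(b) Fix $z\in\mathcal U$. Let model 1 cover $\mathcal U\setminus\{z\}$ and model 2 cover $\{z\}$, and let each be correct exactly on the instances it covers. We may take $\bar\epsilon=0$ and $\gamma=1/3$. Set
$$T=\lceil CN^2\ln N/\gamma^4\rceil,\qquad\sigma_0=\frac1{4N},\qquad\bar\sigma_1=\bar\sigma_2=\tilde\sigma^3,\qquad\delta=\tilde\sigma^3/2.$$
Let $h_1(z)$ be flipped with probability $\tilde\sigma^3>\delta$, and let all other values be exact.

Since $\Lambda=O(\ln N)$, we can choose $N\ge72$ so large that $\Lambda\le N/18$. Then the first test of Stage 1 is in force, and it is passed without a query because $\tilde\sigma^3\le\tilde\sigma/8$.

Suppose the flip occurs, so that $h_1\equiv1$. Under the uniform distribution, $d_1=1$, $d_2=1/N$ and $\rho_1=\rho_2\le1/6$. Stage 2 thus returns model 1 without a query. The loss is constant on $\mathcal U$, so the distribution stays uniform and every round is the same. Therefore $F_T=f_1$, whose error is $1/N>\bar\epsilon+2\sigma_0$. ∎

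### A.4. Proof of Proposition 4

Fix $x$, and call a model a *voter* if it has positive weight in the vote at $x$. By Appendices A.1 and A.2, there is a voter and every voter covers $x$. Normalize the voters' weights to a distribution $a$, which does not depend on the predictions. Let $B$ be the random set of voters that err at $x$. The vote can err only if $a(B)\ge1/2$.

(a) Assumption 1 gives $\mathbb E\,a(B)\le\bar\epsilon$. Apply Markov's inequality.

(b) We use the biased Erdős–Ko–Rado theorem (Dinur and Friedgut, 2006):

> Let $\mathcal A$ be a family of subsets of a finite set, any two of which (possibly equal) intersect. If a random subset contains each element independently with probability $q\le1/2$, then it belongs to $\mathcal A$ with probability at most $q$.

Draw a voter $J\sim a$ independently of $B$. Let $\mathcal A_J$ consist of the sets $A$ of voters with $a(A)>1/2$, together with those having $a(A)=1/2$ and $J\in A$. When $a(B)=1/2$, the true label has maximal weight and ties with at most one other label, so the vote errs with probability at most $1/2$. The error probability is therefore at most $p(B\in\mathcal A_J)$.

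For each $J$, the family $\mathcal A_J$ is intersecting and closed under taking supersets. Raising every voter's error probability to $\bar\epsilon$ can only increase $p(B\in\mathcal A_J)$, and the quoted theorem then bounds it by $\bar\epsilon$.

(c) Take $\mathcal U=\{x_1,\dots,x_4\}$ and four models, with model $k$ covering all instances except $x_k$. Let the indicators be exact, and set $\gamma=1/2$, $\bar\sigma_k=1$ and $\sigma_0=1/100$. By Proposition 3(a), every round selects a $k$ maximizing $1-D_t(x_k)$, that is, maximizing $s_t(x_k)$.

If $s_t(x_i)>s_t(x_j)$, then $j\ne k_t$, so $c_t(x_j)=D_t(x_j)>D_t(x_i)\ge c_t(x_i)$. By induction, any two cumulative losses differ by at most $1$. As $T\to\infty$ we have $\eta\to0$, so $D_t(x)=1/4+o(1)$ uniformly in $t$ and $x$.

If model $k$ is selected $T_k$ times, then $s_{T+1}(x_k)=(T-T_k)/4+o(T)$. These four numbers differ by at most $1$, so $T_k=T/4+o(T)$. Each instance thus has three voters, each of weight $1/3+o(1)$.

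Use binary labels. At each instance, let each pair of its voters be the exact set of erring voters with probability $0.05$, and otherwise let no voter err. Then $\bar\epsilon=0.1$, while $\epsilon_{F_T}=0.15>\bar\epsilon+2\sigma_0$ for all large $T$. ∎
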